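\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Free energy, retrieval and capacity of the hierarchical\\ Hopfield network beyond low storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hopfield network with $p$ patterns on Dyson's hierarchical lattice, with $N=2^k$ neurons and decay exponent $\sigma\in[1/2,1)$. At low storage, Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani gave a lower bound and an approximation for its free energy. We prove a two-sided variational estimate for every size, load and inverse temperature $\beta$, in terms of a hierarchical spin glass in a random field. In zero field the error is $O((1+\beta\Lambda)\Lambda^{-1/8})$, where $\Lambda=C+\sqrt p$ and $C=\sum_{l=1}^k2^{l(1-2\sigma)}$. The formula is thus asymptotically exact when either $p$ or $C$ is large.

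We then consider the limit $C\to\infty$, $\beta C\to b$, $p/C^2\to\alpha<\infty$. The vector of Mattis magnetizations stays away from zero if and only if $b>1$, whatever the load $\alpha$. For $b>1$ it selects a single pattern, provided that $\alpha$ is small or $b$ is close to $1$. The number of patterns that the infinite network can retrieve in equilibrium with a prescribed accuracy is of order $(2\sigma-1)^{-2}$ as $\sigma\downarrow1/2$. At $\sigma=1/2$, among subexponential loads, it is of order $(\log N)^2$.
\end{abstract}

\section*{Introduction}

The statistical mechanics of associative memory goes back to Hopfield \cite{Hop} and to Amit, Gutfreund and Sompolinsky \cite{AGS}. For the fully connected network at extensive load, the existence of the limiting free energy \cite{BD} and a variational formula for it \cite{ABCHIM} were obtained only recently. Less is known when the synapses weaken with distance. Bovier, Gayrard and Picco \cite{BGP} treated Kac interactions, at loads small enough that the mean-field answer survives.

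Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani \cite{A1} placed the Hebb rule on Dyson's hierarchical lattice \cite{Dyson}; see also \cite{A2,A3}.\footnote{The hierarchical Hopfield models of \cite{HHL} are networks with hidden layers, a different subject.} Working at low storage, they proved that the thermodynamic limit exists and derived mean-field lower bounds on the free energy for serial and parallel retrieval. Following \cite{CBG}, they also proposed a non-mean-field approximation. Both expressions come from discarding a fluctuation term, whose size they do not estimate. They argued heuristically that the load may grow like $\log N$.

In this paper we estimate the fluctuations and drop the assumption of low storage. Two scales compete. A retrieved pattern exerts on each neuron a field of order
\[
C=\sum_{l=1}^k2^{l(1-2\sigma)},
\]
while the other patterns create a noise of order $\sqrt p$. When $C$ is large, the signal comes from the upper levels of the hierarchy, which act as a mean field. The noise comes from the lowest levels, which act as a spin glass. Our main result, Theorem \ref{main}, makes this precise. In zero field it reads
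\[
\Big|f_k-\sup_{x\in\R^p}\Big\{\Psi_k(\beta\sqrt p,\beta Cx)-\frac{\beta C}{2}|x|^2\Big\}\Big|\le K(1+\beta\Lambda)\Lambda^{-1/8},\qquad \Lambda=C+\sqrt p .
\]
Here $f_k$ is the free energy without the constant self-interaction, $\Psi_k$ is that of a hierarchical spin glass in a random field, and $K$ is universal. The formula is informative when $\Lambda$ is large. For fixed $\sigma>1/2$ and $p$, Theorem \ref{sumrule} gives instead a sequence of variational principles that starts from the bound of \cite{A1} and converges exponentially fast to the true free energy.

The natural load is therefore $\alpha=p/C^2$. As $C\to\infty$ with $\beta C$ fixed, the expressions of \cite{A1} are exact precisely when $\alpha\to0$. Their critical point $\beta C=1$, however, is correct in this limit for every finite $\alpha$. On the other hand, at fixed $\sigma>1/2$ no diverging load with $\log p=o(N)$ is retrieved in equilibrium, not even a logarithmic one.

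Several ideas below are borrowed. Coarse graining a weak long-range interaction is the method of Lebowitz and Penrose \cite{LP}, used for Hopfield models in \cite{BGP}. Formulas that maximize a spin-glass free energy over a magnetization are known for mean-field models \cite{Chen,CI,ABCHIM}, and \cite{ABCHIM} reduces many patterns to one by concavity in the squared field. Gaussian limits of Hebbian couplings appear in \cite{Zhao}, and we use Lindeberg's method in the manner of \cite{Chat}. Ruling out spin-glass order by reversing blocks at bounded cost is a classical device for one-dimensional models; see \cite{COE}. The comparison of interface energies with disorder fluctuations is due to Imry and Ma \cite{IM}.

Section 1 deals with the spin glass: its thermodynamic limit and its response to a random field. Section 2 deals with the network. We prove the existence of the thermodynamic limit (2.1), bound the error of the mean-field step (2.2), and derive the formula (2.3). We then apply it to serial and parallel retrieval (2.4) and determine the order of the capacity (2.5). Section 3 lists what remains open, and Appendix A contains the inequality that selects a single pattern.

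\section{Analysis of the hierarchical spin glass}

Let $N=2^k$ with $k\ge1$, and let $\sigma\in[1/2,1)$. For $0\le l\le k$, let $\cB_l$ be the partition of $\{1,\dots,N\}$ into consecutive blocks of size $2^l$. The distance $d_{ij}$ is the lowest level at which $i$ and $j$ share a block. Set
\[
a_l=2^{l(1-2\sigma)}\le1,\qquad C=\sum_{l=1}^ka_l>\frac12,\qquad w_{ij}=\sum_{l=d_{ij}}^k2^{-2\sigma l}\quad(i\ne j).
\]
There are $2^{d-1}$ sites at distance $d$ from a given one. Hence
\begin{equation}\label{w}
4^{-d_{ij}}\le w_{ij}\le2^{1-d_{ij}},\qquad \sum_{j\ne i}w_{ij}\le C\le k,\qquad \sum_{j\notin B}w_{ij}^2\le2^{1-l}\quad(i\in B\in\cB_l).
\end{equation}
All blocks of a given level are equivalent under the automorphisms of the hierarchy. Throughout, $K$ is a universal constant that may change from line to line, $|\cdot|$ is the Euclidean norm, and $e_\mu$ are the coordinate vectors. The Gibbs average is $\av\cdot$ and the disorder average is $\E$. As in \cite{A1}, free energy means the logarithm of the partition function per site.

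\begin{definition}
Let $g_{ij}$ be independent standard Gaussians. Let $z_i$ be independent of them and i.i.d., with a symmetric law $\nu$ of bounded support. For $\gamma\ge0$ put
\[
\Psi_k(\gamma,\nu)=\frac1N\E\log\sum_{S\in\{\pm1\}^N}\exp\Big(\gamma\sum_{i<j}w_{ij}g_{ij}S_iS_j+\sum_iz_iS_i\Big).
\]
For a finitely supported vector $y$ we write $\Psi_k(\gamma,y)$ when $\nu$ is the law of $y\cdot\eta$, where $\eta$ has independent uniform $\pm1$ entries.
\end{definition}

This is a version of the hierarchical Edwards--Anderson model \cite{FJP,CBG}, in a range of exponents where the couplings are square summable.

\subsection{The thermodynamic limit}

The existence of the limit is standard (compare \cite{CBG}), but we need a rate.

\begin{lemma}\label{sglimit}
For $0\le l\le k$,
\[
|\Psi_k(\gamma,y)-\Psi_l(\gamma,y)|\le K\gamma2^{-l/2},\qquad |\Psi_k(\gamma,y)-\Psi_k(\gamma',y')|\le K|\gamma-\gamma'|+|y-y'|.
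\]
In particular $\Psi_k$ converges as $k\to\infty$. Call $\Psi_*$ the limit at $\sigma=1/2$. Then $\Psi_k\to\Psi_*$ whenever $k\to\infty$ and $\sigma\to1/2$, uniformly in $y$ and in bounded $\gamma$.
\end{lemma}

\begin{proof}
For $B\in\cB_n$, the Gaussian maximal inequality gives $\E\max_S|\sum_{i<j\in B}g_{ij}S_iS_j|\le K2^{3n/2}$. This sum carries the weight $\gamma2^{-2\sigma n}\le\gamma2^{-n}$, so level $n$ contributes at most $K\gamma2^{-n/2}$ per site. Summing over levels, and using $\E|(y-y')\cdot\eta|\le|y-y'|$, proves both bounds. For the last claim, note that at fixed $l$ the function $\Psi_l$ is continuous in $\sigma$, uniformly in $y$ and in bounded $\gamma$.
\end{proof}

\subsection{The cavity field}

Let $\tanh Y$ be the value of $\av{S_1}$ when $z_1$ is set to zero. The cavity field $Y$ is independent of $z_1$. It is symmetric, because reversing all the fields reverses it. Put
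\[
\delta=\E\tanh^2Y,\qquad \varphi(z)=\E[\log\cosh(z+Y)-\log\cosh Y]=\tfrac12\E\log\big(1+(1-\tanh^2Y)\sinh^2z\big).
\]
Since the logarithm is increasing and concave,
\begin{equation}\label{phi}
(1-\delta)\log\cosh z\le\varphi(z)\le\log\cosh z .
\end{equation}
Switching on the field $z$ at site $1$ multiplies the partition function by $\cosh(z+Y)/\cosh Y$. All sites are equivalent. So, if $\nu_u=(1-u)\nu_0+u\nu_1$ and $\varphi_u$ is the function $\varphi$ computed with the law $\nu_u$,
\begin{equation}\label{cavity}
\frac{d}{du}\Psi_k(\gamma,\nu_u)=\int\varphi_u\,d(\nu_1-\nu_0).
\end{equation}
The next lemma says that the cavity field is weak if either the couplings or the external fields are weak.

\begin{lemma}\label{weak}
(i) One always has $\delta\le2\gamma^2$.

(ii) Given $\Gamma,\delta_0>0$, there are $r_0>0$ and $k_0$ such that $\delta\le\delta_0$ whenever $\gamma\le\Gamma$, $k\ge k_0$ and $\E z_1^2\le r_0^2$.
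\end{lemma}

\begin{proof}
(i) We have $Y=\frac12\log(Z_+/Z_-)$, where $Z_\pm$ is the partition function with $z_1=0$ and $S_1=\pm1$. As a function of $(g_{1j})_j$ it is odd, and $|\partial Y/\partial g_{1j}|\le\gamma w_{1j}$. The Gaussian Poincar\'e inequality and \eqref{w} give $\E Y^2\le2\gamma^2$.

(ii) Let $r^2=\E z_1^2$. For two replicas $S,S'$ and $B\in\cB_l$, set $q_B=2^{-l}\sum_{i\in B}S_iS_i'$ and $Q_l=\E\av{q_B^2}$. If $B'$ is the sibling of $B$, then
\[
Q_{l+1}=\tfrac14\E\av{(q_B+q_{B'})^2},\qquad Q_l-Q_{l+1}=\tfrac14\E\av{(q_B-q_{B'})^2}\ge0 .
\]
Fix $n\le k$. Since $Q_0=1$, some $l<n$ has $Q_l-Q_{l+1}\le1/n$. Take $B$ at this level, and let
\[
X(S)=\gamma\sum_{i\in B,\,j\notin B}w_{ij}g_{ij}S_iS_j+\sum_{i\in B}z_iS_i .
\]
By \eqref{w}, the first sum is Gaussian with variance at most $2\gamma^2$. Let $\av\cdot_0$ be the Gibbs measure with $X$ removed. It does not depend on the disorder appearing in $X$. It is invariant under reversal of the spins in $B$, so $\av{e^X}_0=\av{\cosh X}_0\ge1$. By Jensen's inequality,
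\[
\E\av{|X|}\le\E\log\av{e^{|X|}}\le\E\log\av{e^{2|X|}}_0\le2^nr+\log2+4\gamma^2 .
\]
Reversing $B$ in the first replica changes the sign of $q_B$ and multiplies the Gibbs weight by $e^{-2X}$. Separating the cases $|X|\le T$ and $|X|>T$, we obtain
\[
Q_k\le Q_{l+1}\le e^{2T}(Q_l-Q_{l+1})+\frac{\E\av{|X|}}{T}\le\frac{e^{2T}}{n}+\frac{2^nr+\log2+4\Gamma^2}{T}.
\]
Choose $T$ large, then $n=k_0$ large, and then $r_0\le2^{-n}$. This makes $Q_k$ as small as we wish. Finally, $\E\av{S_1}^2=\E\av{q_{\{1,\dots,N\}}}\le Q_k^{1/2}$ and $\av{S_1}=\tanh(Y+z_1)$. Hence $\delta\le2Q_k^{1/2}+2r^2$, and decreasing $r_0$ if necessary completes the proof.
\end{proof}

\subsection{The response to a random field}

\begin{proposition}\label{response}
Write $r=|y|$.
\begin{itemize}
\item[(a)] $0\le\Psi_k(\gamma,y)-\Psi_k(\gamma,0)\le\log\cosh r$.
\item[(b)] For $\gamma>0$ and $1\le l\le k$, one has $\Psi_k(\gamma,y)-\Psi_k(\gamma,0)\le r2^{-l/2}+2^{4l}r^2/\gamma$.
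\item[(c)] For every $\gamma\ge0$, one has $\Psi_*(\gamma,re_1)-\Psi_*(\gamma,0)=(1+o(1))\,r^2/2$ as $r\to0$.
\item[(d)] For each $\bar r>0$ there is $\gamma_1(\bar r)>0$, and for each $\Gamma\ge0$ there is $r_1(\Gamma)>0$, such that
\[
\Psi_*(\gamma,y)\le\Psi_*(\gamma,re_1)-c\Big(r^4-\sum_\mu y_\mu^4\Big)
\]
in each of the regions $\{r\le\bar r,\ \gamma\le\gamma_1(\bar r)\}$ and $\{r\le r_1(\Gamma),\ \gamma\le\Gamma\}$. The constant $c>0$ depends only on the region.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), apply \eqref{cavity} with $\nu_0$ the point mass at zero. Then use \eqref{phi} and the concavity of $v\mapsto\log\cosh\sqrt v$. The same interpolation gives (c), by the lower bound in \eqref{phi} and Lemma \ref{weak}(ii).

For (d), take $\sigma=1/2$, let $\nu_0$ be the law of $y\cdot\eta$, and let $\nu_1$ be uniform on $\{\pm r\}$. Every $\nu_u$ has second moment $r^2$. By Lemma \ref{select} in Appendix A, the derivative \eqref{cavity} is at least $c(r^4-\sum_\mu y_\mu^4)$ once $\delta$ is below a threshold that depends only on an upper bound for $r$. Lemma \ref{weak}(i) ensures this in the first region. Lemma \ref{weak}(ii) ensures it in the second, with $r_1\le1$ and $k$ large. Integrate in $u$ and let $k\to\infty$.

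For (b), we trade the field for a small change of the couplings. Assume $r>0$, and let $L=2^l$ and $\lambda=r\sqrt L$. For $B\in\cB_l$, the inequality $t\le\lambda/2+t^2/(2\lambda)$ gives
\[
\sum_{i\in B}z_iS_i\le\frac\lambda2+\frac1{2\lambda}\sum_{i\in B}z_i^2+\sum_{i<j\in B}v_{ij}S_iS_j,\qquad v_{ij}=\frac{z_iz_j}{\lambda}.
\]
The first two terms have total mean $r\sqrt L$, which is $r2^{-l/2}$ per site.

We now remove the couplings $v$ one block at a time. Fix those of the other blocks, and let $\Phi(v)$ be the $g$-average of the logarithm of the partition function, as a function of the $v_{ij}$ in $B$. Gaussian integration by parts and \eqref{w} give
\[
\Big|\frac{\partial^2\Phi}{\partial v_{ij}\partial v_{i'j'}}\Big|=\frac{|\E_g[g_{ij}\av{S_{i'}S_{j'}}]|}{\gamma w_{ij}}\le\frac{L^2}{\gamma}.
\]
Also $\E v_{ij}=0$ and $\E v_{ij}^2=r^2/L$. Taylor's formula therefore yields
\[
\E\Phi(v)-\Phi(0)\le\frac{L^2}{2\gamma}\E\|v\|_1^2\le\frac{L^5r^2}{8\gamma}.
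\]
Dividing by $L$ proves (b).
\end{proof}

\section{Analysis of the hierarchical Hopfield model}

Let $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ have independent uniform $\pm1$ entries. The Mattis magnetization of a block, and its mean square at level $l$, are
\[
m_B=\frac1{|B|}\sum_{i\in B}\xi_iS_i\in\R^p,\qquad R_l=2^{l-k}\sum_{B\in\cB_l}|m_B|^2 .
\]
We write $m$ for the magnetization of the whole network. By convexity, $R_l$ is non-increasing in $l$, and $R_k=|m|^2$.

\begin{definition}
The Hamiltonian of the hierarchical Hopfield model is
\[
H_k(S)=-\sum_{i<j}w_{ij}\,(\xi_i\cdot\xi_j)\,S_iS_j=-\frac N2\sum_{l=1}^ka_l\,(R_l-p2^{-l}),\qquad H_0=0 .
\]
For $y\in\R^p$ put $Z_k(y)=\sum_Se^{-\beta H_k+Ny\cdot m}$ and $\psi_k(y)=N^{-1}\E\log Z_k(y)$. The free energy under a stimulus $h\in\R^p$ is $f_k=\psi_k(\beta h)$. We set $\Lambda=C+\sqrt p+|h|$.
\end{definition}

This is the model of \cite{A1} without the terms $i=j$. Those terms only add the constant $\frac{\beta p}2\sum_{l=1}^k2^{-2\sigma l}$ to $f_k$. Like $\Psi_k$, the function $\psi_k$ is $1$-Lipschitz in $y$.

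\subsection{The thermodynamic limit}

\begin{lemma}\label{level}
One has $\E\max_S|R_l-p2^{-l}|\le K(1+\sqrt p\,2^{-l/2})$. Consequently, deleting the levels $l+1,\dots,n$ from the Hamiltonian changes the free energy by at most
\begin{equation}\label{cut}
K\beta\Big(\sum_{j=l+1}^na_j+\sqrt p\,2^{-l/2}\Big),
\end{equation}
whatever other terms are present in the exponent. In particular, \eqref{cut} bounds $|\psi_n(y)-\psi_l(y)|$.
\end{lemma}

\begin{proof}
Let $|B|=L=2^l$. For fixed $S$, we have $L|m_B|^2-p=\sum_\mu(U_\mu-1)$ with $U_\mu=L(m_B^\mu)^2$. The $U_\mu$ are i.i.d.\ with mean one, and each is the square of a normalized Rademacher sum. Thus $\E e^{\lambda(U_\mu-1)}\le e^{K\lambda^2}$ for $|\lambda|\le1/4$. The exponential maximal inequality, over $2^L$ configurations and two signs, gives
\[
\E\max_S\big|L|m_B|^2-p\big|\le\frac{(L+1)\log2+Kp\lambda^2}{\lambda}\qquad(0<\lambda\le1/4).
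\]
Take $\lambda=\min(1/4,\sqrt{L/p})$, divide by $L$, and average over blocks. Summing over levels gives \eqref{cut}.
\end{proof}

For $\sigma>1/2$ the series $C_{2\sigma-1}=\sum_{l\ge1}a_l=(2^{2\sigma-1}-1)^{-1}$ converges. So $f=\lim_kf_k$ exists for each $p$, as shown in \cite{A1}. By \eqref{cut}, the convergence is uniform in $p$ when $\beta\sqrt p$ is bounded.

\subsection{The mean-field scenario and its error}

We keep the lowest $n$ levels exactly and treat the others as a mean field. Let
\[
D_n=\sum_{l=n+1}^ka_l,\qquad G_n(x)=\psi_n\big(\beta(D_nx+h)\big)-\frac{\beta D_n}2|x|^2,\qquad V_n=\sup_{x\in\R^p}G_n(x).
\]
As $k\to\infty$, $V_0$ becomes the mean-field bound of \cite{A1}. The fluctuations are measured by
\[
W_n=\frac\beta2\sum_{l=n+1}^ka_l(R_n-R_l)+2^{n-k}\sum_{B\in\cB_n}\big(V_n-G_n(m_B)\big).
\]
Every summand is non-negative.

\begin{theorem}[Two-sided mean-field bound]\label{sumrule}
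For $1\le n\le k$, let $\varepsilon_n=(1+\beta\Lambda)\Lambda^3n^{3/2}2^{-n/2}$. Then
\[
V_n-\beta p2^{-n}\le f_k\le V_n+K\varepsilon_n-\E\av{W_n}.
\]
In particular $|f_k-V_n|\le K\varepsilon_n$ and $\E\av{W_n}\le K\varepsilon_n$.
\end{theorem}

\begin{proof}
For the lower bound, insert $R_l\ge|m|^2\ge2x\cdot m-|x|^2$ at each level $l>n$. The blocks of level $n$ then decouple, each in the field
\[
y(x)=\beta(D_nx+h).
\]
The constants $p2^{-l}$ cost at most $\beta p2^{-n}$. Hence $f_k\ge G_n(x)-\beta p2^{-n}$ for every $x$.

For the upper bound, add $NW_n$ to the exponent. By Jensen's inequality, the new free energy is at least $f_k+\E\av{W_n}$. The added term replaces each $R_l$ with $l>n$ by $R_n$, so the blocks of level $n$ decouple again. Put $L=2^n$ and drop the negative constants. The exponent of a block with magnetization $x$ is then
\[
-\beta H_n+L\Big[\frac{\beta D_n}2|x|^2+\beta h\cdot x+V_n-G_n(x)\Big]=-\beta H_n+Ly(x)\cdot x+L\big[V_n-\psi_n(y(x))\big].
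\]
The magnetization lies in a deterministic grid $\mathcal M\subset[-1,1]^p$ with $(L+1)^p$ points. So the partition function of the block is at most
\[
e^{LV_n}\sum_{x\in\mathcal M}\exp\big(\log Z_n(y(x))-\E\log Z_n(y(x))\big).
\]
Changing one vector $\xi_i$ changes $\log Z_n(y(x))$ by at most $2\beta pn+2\sqrt p\,|y(x)|\le4\beta n\Lambda^3$. By the bounded differences inequality, the largest of the centered variables above has mean at most $K\beta n\Lambda^3\sqrt{L\log|\mathcal M|}$. Since $\log|\mathcal M|\le2n\Lambda^2$, we get
\[
f_k+\E\av{W_n}\le V_n+2n\Lambda^2L^{-1}+K\beta\Lambda^4n^{3/2}L^{-1/2}\le V_n+K\varepsilon_n .
\]
The last assertions follow because $\beta p2^{-n}\le\varepsilon_n$.
\end{proof}

For fixed $\sigma>1/2$, $p$, $\beta$ and $h$, we may let $k\to\infty$. This gives $f=V_n+O(n^{3/2}2^{-n/2})$, where now $D_n=\sum_{l>n}a_l$.

\subsection{The non-mean-field scenario}

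We next identify the lowest levels with the spin glass of Section 1. The field and the couplings are built from the same patterns, so we must also show that they become independent.

\begin{lemma}\label{gauss}
Let $\Lambda'\ge\sqrt p$ and $2\le2^l\le2\Lambda'^{1/4}$. Then, for all $\beta>0$ and $y\in\R^p$,
\[
|\psi_l(y)-\Psi_l(\beta\sqrt p,y)|\le K(\beta\Lambda'+|y|)\,\Lambda'^{-1/8}.
\]
\end{lemma}

\begin{proof}
Put $L=2^l$ and $\theta=\beta\Lambda'+|y|$. Pattern $\mu$ contributes the couplings $A_{ij}=\beta w_{ij}\xi_i^\mu\xi_j^\mu$ and the fields $z_i=y_\mu\xi_i^\mu$. We replace these, one pattern at a time, by $\tilde A_{ij}=\beta w_{ij}g_{ij}^\mu$ and $\tilde z_i=y_\mu\eta_i^\mu$, with new independent Gaussians and signs. After $p$ steps we reach $\Psi_l(\beta\sqrt p,y)$.

At step $\mu$, condition on all other contributions, and let $F(A,z)$ be the logarithm of the partition function. Its third derivatives are joint cumulants of $\pm1$ variables, so they are bounded by $K$. Hence
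\[
F(A,z)=F(A,0)+F(0,z)-F(0,0)+\partial_A\partial_zF(0,0)[A,z]+O\big(\|A\|_1\|z\|_1(\|A\|_1+\|z\|_1)\big).
\]
The bilinear term has mean zero both for $(A,z)$ and for $(\tilde A,\tilde z)$, because $\E\xi_i^\mu\xi_j^\mu\xi_{i'}^\mu=0$. The terms $F(0,z)$ and $F(0,\tilde z)$ have the same law.

The arrays $A$ and $\tilde A$ are centered and have the same covariance. By \eqref{w}, $\|A\|_1\le u:=\beta lL$ and $\E\|\tilde A\|_1^3\le Ku^3$. A second-order Taylor expansion therefore gives $|\E F(A,0)-\E F(\tilde A,0)|\le Ku^3$.

Since $\|z\|_1=L|y_\mu|$, step $\mu$ costs at most $K(u^3+u^2L|y_\mu|+uL^2y_\mu^2)$. Sum over $\mu$, use $\sum_\mu|y_\mu|\le\sqrt p\,|y|$, and divide by $L$:
\[
|\psi_l(y)-\Psi_l(\beta\sqrt p,y)|\le KL^2l^3\beta(\beta\sqrt p+|y|)^2\le KL^2l^3\theta^3/\Lambda'\le K\theta^3\Lambda'^{-3/8}.
\]
This proves the lemma when $\theta\le\Lambda'^{1/8}$.

Otherwise, put $s=\Lambda'^{1/8}/\theta<1$. At the parameters $(s\beta,sy)$ the two free energies differ by at most $K$. For any function $E$ on $\{\pm1\}^L$, both $\log\sum_Se^{E}$ and $s^{-1}\log\sum_Se^{sE}$ lie in $[\max E,\ \max E+s^{-1}L\log2]$. So at $(\beta,y)$ the difference is at most $s^{-1}(K+2\log2)\le K\theta\Lambda'^{-1/8}$.
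\end{proof}

\begin{theorem}[Free energy at arbitrary load]\label{main}
Let
\[
P_k(x)=\Psi_k\big(\beta\sqrt p,\ \beta(Cx+h)\big)-\frac{\beta C}2|x|^2 .
\]
For all $\sigma\in[1/2,1)$, $k,p\ge1$, $\beta>0$ and $h\in\R^p$,
\[
\Big|f_k-\sup_{x\in\R^p}P_k(x)\Big|\le K(1+\beta\Lambda)\Lambda^{-1/8}.
\]
\end{theorem}

\begin{proof}
Note that $\Lambda>3/2$. Take
\[
l=\min\big(k,\lceil\tfrac14\log_2\Lambda\rceil\big),\qquad n=\min\big(k,\lceil20\log_2\Lambda\rceil\big).
\]
We pass from $\psi_n$ to $\psi_l$ by Lemma \ref{level}, then to $\Psi_l$ by Lemma \ref{gauss} with $\Lambda'=\Lambda$, and then to $\Psi_k$ by Lemma \ref{sglimit}. If $l=k$, the first and last steps are void. Otherwise they cost at most $K\beta(n+\sqrt p\,\Lambda^{-1/8})\le K\beta\Lambda^{7/8}$. Thus
\[
|\psi_n(y)-\Psi_k(\beta\sqrt p,y)|\le K(\beta\Lambda+|y|)\Lambda^{-1/8}.
\]
Since $0\le C-D_n\le n$ and $\Psi_k$ is $1$-Lipschitz in $y$, it follows that
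\begin{equation}\label{GP}
|G_n(x)-P_k(x)|\le K\beta\Lambda^{7/8}(1+|x|^2).
\end{equation}
By the same Lipschitz property, neither $G_n$ nor $P_k$ decreases when a point $x$ with $|x|>1$ is replaced by $x/|x|$. Both suprema can therefore be taken over the unit ball, and $|V_n-\sup P_k|\le K\beta\Lambda^{7/8}$.

If $n=k$, then $f_k=V_n$. If $n<k$, then $\varepsilon_n\le K(1+\beta\Lambda)\Lambda^{-6}$, and Theorem \ref{sumrule} finishes the proof.
\end{proof}

Dividing by $\beta$ and letting $\beta\to\infty$ gives the ground-state energy per neuron, with error $K\Lambda^{7/8}$.

From now on $h=0$, except in Corollary \ref{parallel}. We consider sequences of parameters $(\sigma,k,p,\beta)$ such that
\begin{equation}\label{regime}
C\to\infty,\qquad \beta C\to b\in(0,\infty),\qquad p/C^2\to\alpha\in[0,\infty).
\end{equation}
This forces $k\to\infty$ and $\sigma\to1/2$, but it imposes no relation between their speeds. One may take the thermodynamic limit first and then let $\sigma\downarrow1/2$. One may also fix $\sigma=1/2$, where $C=\log_2N$. Define
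\[
P(x)=\Psi_*(b\sqrt\alpha,bx)-\frac b2|x|^2,\qquad \cP(b,\alpha)=\sup_xP(x),
\]
where $x$ runs over finitely supported sequences.

\begin{corollary}\label{limits}
(i) Under \eqref{regime}, $f_k\to\cP(b,\alpha)$. Moreover,
\[
\cP(b,0)=\max_s\{\log2+\log\cosh(bs)-bs^2/2\},\qquad \cP(b,\alpha)>\cP(b,0)\quad\text{for }\alpha>0 .
\]
(ii) Fix $\sigma>1/2$ and $\gamma>0$. If $p\to\infty$ with $k$, at any speed, and $\beta=\gamma/\sqrt p$, then $f_k\to\lim_k\Psi_k(\gamma,0)$.
\end{corollary}

\begin{proof}
In both cases $\Lambda\to\infty$ and $\beta\Lambda$ is bounded, so the error in Theorem \ref{main} vanishes. In case (ii) we have $\beta C\to0$, which gives the claim.

In case (i), $P_k-P\to0$ uniformly on bounded sets, by Lemma \ref{sglimit}. If $\alpha>0$, then $p\to\infty$, so $\sup_{\R^p}P\to\cP(b,\alpha)$. If $\alpha=0$, then $\Psi_*(0,y)=\log2+\E\log\cosh(y\cdot\eta)\le\log2+\log\cosh|y|$, so the supremum is attained on a coordinate axis for every $p$.

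Finally, by convexity, deleting or shrinking centered couplings lowers the free energy. At $\sigma=1/2$ and $\gamma>0$ this gives $\Psi_*(\gamma,y)\ge\Psi_1(\gamma,y)>\Psi_*(0,y)$, where the last inequality comes from strict convexity. Evaluating at a maximizer for $\alpha=0$ proves $\cP(b,\alpha)>\cP(b,0)$.
\end{proof}

The mean-field bound of \cite{A1} and its non-mean-field approximation differ by a bounded shift of $C$. Both tend to $\cP(b,0)$. They are thus asymptotically exact if and only if $\alpha=0$.

\subsection{Serial and parallel retrieval}

Probabilities now refer to the joint law $\E\av\cdot$ of the patterns and the spins. For $b>1$, let $s_b$ be the positive solution of $s=\tanh(bs)$.

\begin{theorem}[Serial retrieval]\label{retrieval}
Assume \eqref{regime}. Then $\cP(b,\alpha)-P(m)\to0$ in probability, and the following hold.
\begin{itemize}
\item[(a)] If $b\le1$, then $|m|\to0$ in probability.
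\item[(b)] If $b>1$, then for every $\alpha$ there is $s_0=s_0(b,\alpha)>0$ such that $|m|\ge s_0$ with probability tending to one.
\item[(c)] There are $\alpha_0(b)>0$ and $b_1(\alpha)>1$ with the following property. If $b>1$, and either $\alpha\le\alpha_0(b)$ or $b\le b_1(\alpha)$, then
\[
\cP(b,\alpha)=\max_{s\ge0}\Big\{\Psi_*(b\sqrt\alpha,bse_1)-\frac b2s^2\Big\}.
\]
The set $\cS$ of maximizers is a compact subset of $(0,1]$, and the Euclidean distance from $m$ to $\{\pm se_\mu:\ s\in\cS,\ \mu\le p\}$ tends to zero in probability. For fixed $b$, the set $\cS$ equals $\{s_b\}$ at $\alpha=0$ and shrinks to it as $\alpha\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\cP=\cP(b,\alpha)$. Under \eqref{regime}, $\Lambda$ is of order $C\le k$ and $\beta$ is of order $1/\Lambda$. So eventually $n=\lceil20\log_2\Lambda\rceil<k$. Also eventually $\sigma\le5/8$, so that $a_l\ge2^{-l/4}$.

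We first show that a block of level $n$ determines the global magnetization. For $n\le l<k$ we have $W_l\ge\frac\beta2a_{l+1}(R_l-R_{l+1})$. Apply Theorem \ref{sumrule} at each of these levels and sum. For $B\in\cB_n$ this gives
\[
\E\av{|m_B-m|^2}=\E\av{R_n-R_k}\le\frac K\beta\sum_{l\ge n}2^{l/4}\varepsilon_l=O\big(\Lambda^4n^{3/2}2^{-n/4}\big)\to0 .
\]
Theorem \ref{sumrule} at level $n$ also gives $\E\av{V_n-G_n(m_B)}\to0$, and Lemma \ref{level} gives $\E\av{|m_B|^2}\le K$.

By \eqref{GP} and the proof of Corollary \ref{limits}, $G_n-P\to0$ uniformly on bounded sets and $V_n\to\cP$. Hence $\cP-P(m_B)\to0$ in probability. On bounded sets $P$ is Lipschitz, uniformly in $p$. So $\cP-P(m)\to0$ in probability as well.

Proposition \ref{response}(a) yields
\begin{equation}\label{env}
P(x)-P(0)\le\log\cosh(b|x|)-\frac b2|x|^2 .
\end{equation}
If $b\le1$, the right side is negative and bounded away from zero outside each neighborhood of the origin. This proves (a).

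If $b>1$, Proposition \ref{response}(c) gives $P(se_1)-P(0)=(b^2-b+o(1))s^2/2$ as $s\to0$. Hence $\cP>P(0)$. Since $P(x)-P(0)\le b|x|$, part (b) holds with $s_0=(\cP-P(0))/(2b)$.

For (c), let $r_b$ be the positive root of $\log\cosh r=r^2/(2b)$. It decreases to zero as $b\downarrow1$. By \eqref{env}, every $x$ with $P(x)\ge P(0)$ satisfies $b|x|\le r_b$. Set $\alpha_0(b)=(\gamma_1(r_b)/b)^2$. Choose $b_1(\alpha)\in(1,2]$ so that $r_b\le r_1(2\sqrt\alpha)$ for $b\le b_1(\alpha)$. In either case Proposition \ref{response}(d) applies to every such $x$, and
\[
\cP-P(x)\ge\big[\cP-P(|x|e_1)\big]+cb^4|x|^2\big(|x|^2-\max_\mu x_\mu^2\big).
\]
So the supremum is attained on the axis. Its maximizers are nonzero because $\cP>P(0)$, and they are at most $1$ by the Lipschitz bound.

With probability tending to one, $P(m)\ge P(0)$ and $|m|\ge s_0$. Both non-negative terms on the right therefore tend to zero in probability at $x=m$. The first forces $|m|$ to approach $\cS$, and the second forces $m$ to approach a coordinate axis. The last claim follows from the Lipschitz continuity of $\Psi_*$ in $\gamma$ and the uniqueness of the maximizer at $\alpha=0$.
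\end{proof}

Serial retrieval implies the parallel retrieval described in \cite{A1}, under arbitrarily weak stimuli.

\begin{corollary}[Parallel retrieval]\label{parallel}
Fix $\sigma>1/2$, $p$ and $\beta$, and let $\bar s=\limsup_k\E\av{\max_\mu|m^\mu|}$ in zero field. Fix $j\ge0$. Assign any pattern $\mu(B)$ to each of the $2^j$ blocks $B\in\cB_{k-j}$, and apply the stimulus $te_{\mu(B)}$ on $B$. Then, for every $t>0$ and each of these blocks,
\[
\liminf_{k\to\infty}\E\av{m_B^{\mu(B)}}\ge\bar s .
\]
\end{corollary}

\begin{proof}
Let $F(t)=\lim_k\psi_k(\beta te_1)$. We have
\[
\sum_Se^{-\beta H_k+\beta tN\max_\mu|m^\mu|}\le\sum_{\mu,\pm}Z_k(\pm\beta te_\mu).
\]
The $2p$ terms on the right have the same law. By bounded differences, their logarithms fluctuate by $O(\sqrt N)$. Jensen's inequality then gives $F(t)\ge F(0)+\beta t\bar s$.

Now allow a separate intensity $t_B$ on each block. By Lemma \ref{level} the top $j$ levels contribute $o(1)$, so the free energy tends to $2^{-j}\sum_BF(t_B)$. At finite $k$ it is convex in $t_B$, with derivative $\beta2^{-j}\E\av{m_B^{\mu(B)}}$. Comparing the derivative at $t$ with the chord from $0$ to $t$ proves the claim.
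\end{proof}

\subsection{The capacity}

Part (c) of Theorem \ref{retrieval} gives retrieval at loads that are a small multiple of $C^2$. The next bound shows that accurate retrieval cannot go much further, at any temperature and in any large block.

\begin{theorem}[Loss of retrieval]\label{loss}
For all $\sigma\in[1/2,1)$, $k,p\ge1$ and $\beta>0$, and for every block $B$, in zero field,
\[
\E\av{\max_\mu|m_B^\mu|}\le K\Big(\frac{C^2}{p}+\frac{\log(2p)}{|B|}\Big)^{1/160}.
\]
\end{theorem}

\begin{proof}
Let $\kappa$ be the quantity in parentheses and let $|B|=2^j$. The left side is at most $1$, so we may assume $\kappa\le2^{-80}$. Put
\[
\gamma=\beta\sqrt p,\quad t=\kappa^{9/160},\quad \tau=t(1+\gamma),\quad l=\lfloor\tfrac18\log_2\kappa^{-1}\rfloor,\quad l'=\lfloor\tfrac1{80}\log_2\kappa^{-1}\rfloor .
\]
Then $1\le l'\le l\le j$.

Add $\tau2^j\sum_{B'\in\cB_j}\max_\mu|m_{B'}^\mu|$ to the exponent. By Jensen's inequality, the free energy increases by at least $\tau\E\av{\max_\mu|m_B^\mu|}$. To bound this increase from above, delete all levels above $l$, both with and without the added term. By Lemma \ref{level} this costs at most $K\beta(C+\sqrt p\,2^{-l/2})\le K\gamma\kappa^{1/16}$.

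The blocks of level $j$ are now independent. Bound the exponential of the maximum by the sum over the $2p$ signed patterns. The increase per site is then at most
\[
2^{-j}\Big(\log(2p)+\E\max_{\mu,\pm}\sum_{B''\in\cB_l,\ B''\subset B}\log\frac{Z_{B''}(\pm\tau e_\mu)}{Z_{B''}(0)}\Big),
\]
where $Z_{B''}$ is the copy of $Z_l$ on $B''$. Each inner sum has $2^{j-l}$ independent terms, bounded in absolute value by $\tau2^l$. Their common mean is $2^l(\psi_l(\tau e_1)-\psi_l(0))$. By Hoeffding's maximal inequality, the display is at most
\[
\kappa+\psi_l(\tau e_1)-\psi_l(0)+\tau\sqrt{2^{l+1}\kappa}.
\]
Take $\Lambda'=2\sqrt p$. Since $C>1/2$, we have $\kappa\ge\Lambda'^{-2}$, and so $2^l\le\Lambda'^{1/4}$. Lemma \ref{gauss} therefore replaces $\psi_l$ by $\Psi_l$ at a cost $K(1+\gamma)\kappa^{1/16}$. Altogether,
\[
\tau\,\E\av{\max_\mu|m_B^\mu|}\le K(1+\gamma)\kappa^{1/16}+\Psi_l(\gamma,\tau e_1)-\Psi_l(\gamma,0).
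\]
The first term equals $K\tau\kappa^{1/160}$. If $\gamma\le1$, Proposition \ref{response}(a) bounds the remaining difference by $\tau^2/2\le\tau t$. If $\gamma>1$, Proposition \ref{response}(b) at level $l'$ bounds it by $\tau(2^{-l'/2}+2^{4l'+1}t)\le K\tau\kappa^{1/160}$. Divide by $\tau$.
\end{proof}

\begin{corollary}[Capacity]\label{capacity}
For each accuracy $\rho\in(0,1)$ there are constants $c_\rho,K_\rho>0$ with the following properties.

(i) For $\sigma>1/2$, let $p_\rho(\sigma)$ be the supremum of the loads $p$ such that $\liminf_k\E\av{\max_\mu|m^\mu|}\ge\rho$ for some $\beta$. Then, for $\sigma$ close enough to $1/2$,
\[
\frac{c_\rho}{(2\sigma-1)^2}\le p_\rho(\sigma)\le\frac{K_\rho}{(2\sigma-1)^2}.
\]
(ii) Let $\sigma=1/2$. If $p=\lceil c_\rho k^2\rceil$, there is $b$ such that $\liminf_k\E\av{\max_\mu|m^\mu|}\ge\rho$ at $\beta=b/k$. If $p\ge K_\rho k^2$ and $\log p=o(N)$, then $\limsup_k\sup_\beta\E\av{\max_\mu|m^\mu|}<\rho$.
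\end{corollary}

\begin{proof}
Note that $1/(2\sigma-1)\le C_{2\sigma-1}\le1/((2\sigma-1)\log2)$, and that $C=k$ at $\sigma=1/2$. The upper bounds follow from Theorem \ref{loss}.

For the lower bounds, choose $b$ with $s_b>\rho$. Then choose $\alpha\in(0,\alpha_0(b)]$ so small that $\min\cS>\rho$, and set $c_\rho=\alpha$. Theorem \ref{retrieval}(c) gives (ii) directly.

For (i), take $\beta=b/C_{2\sigma-1}$ and $p=\lceil\alpha C_{2\sigma-1}^2\rceil$. Suppose that accuracy $\rho$ fails along a sequence $\sigma\downarrow1/2$. For each such $\sigma$ we can pick $k$ with $\E\av{\max_\mu|m^\mu|}<\rho$, and so large that $C/C_{2\sigma-1}\to1$ along the sequence. These parameters satisfy \eqref{regime}, which contradicts Theorem \ref{retrieval}(c).
\end{proof}

\section{Outlooks and conclusions}

When $p$ or $C$ is large, the hierarchical Hopfield network behaves as a hierarchical spin glass subject to a self-consistent field. The ratio $p/C^2$ governs both the accuracy of the mean-field bounds of \cite{A1} and the quality of retrieval. In the limit \eqref{regime}, increasing the load does not move the critical temperature. The reason is that the spin glass has the susceptibility of free spins at every temperature, by Proposition \ref{response}(c).

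Several questions remain open. The function $\Psi_*$ is not given in closed form, although Lemma \ref{sglimit} approximates it by finite-dimensional integrals with an explicit rate. We prove that a single pattern is selected only when $\alpha$ is small or $b$ is close to $1$; elsewhere we do not exclude mixtures. For $b\le1$ the magnetization tends to zero in the limit \eqref{regime}, but we do not show that it vanishes exactly at fixed $\sigma>1/2$. The exponents $1/8$ and $1/160$ have not been optimized. Finally, all our statements concern equilibrium, and they say nothing about fixed points or lifetimes for a retrieval dynamics.

\section*{Appendix A: Selection of a pattern}

\begin{lemma}\label{select}
For each $\bar r>0$ there are $\delta_0,c>0$ with the following property. Let $Y$ be symmetric with $\delta=\E\tanh^2Y\le\delta_0$, and let $\varphi(z)=\E[\log\cosh(z+Y)-\log\cosh Y]$. Then, for every finitely supported $y$ with $r=|y|\le\bar r$,
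\[
\E\varphi(y\cdot\eta)\le\varphi(r)-c\Big(r^4-\sum_\mu y_\mu^4\Big).
\]
\end{lemma}

\begin{proof}
Let $\varphi_0=\log\cosh$. Its derivatives of every positive order are bounded. By the symmetry of $Y$ and Taylor's formula, for $j=2,4$,
\[
\sup_z|\varphi^{(j)}(z)-\varphi_0^{(j)}(z)|\le K\,\E\min(Y^2,1)\le K\delta .
\]
Put $\chi(v)=\varphi(\sqrt v)$ and $\chi_0(v)=\varphi_0(\sqrt v)$. Since $\varphi$ is even,
\[
\chi'(z^2)=\frac12\int_0^1\varphi''(sz)\,ds,\qquad \chi''(z^2)=\frac1{4z}\int_0^1s\,\varphi'''(sz)\,ds,\qquad \varphi'''(0)=0,
\]
and the same holds for $\chi_0$ and $\varphi_0$. It follows that $|\chi'-\chi_0'|\le K\delta$ and $|\chi''-\chi_0''|\le K\delta$ on $[0,\infty)$.

The function $\chi_0'$ is positive. The function $\chi_0''$ is continuous and strictly negative, because $\varphi_0'''<0$ on $(0,\infty)$ and $\chi_0''(0)=-1/6$. Since $|\varphi'|\le1$, we also have $\chi'(v)\le1/(2\sqrt v)$.

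Choose $T\ge2\bar r^2$ with $1/(2\sqrt T)\le\chi_0'(\bar r^2)/4$. If $\delta_0$ is small enough, there is $c_1>0$, depending only on $\bar r$, such that
\[
\chi''\le-c_1\ \text{ on }[0,T],\qquad \chi'(r^2)\ge\tfrac12\chi_0'(\bar r^2),\qquad \chi'\le\tfrac14\chi_0'(\bar r^2)\ \text{ on }[T,\infty).
\]
So $\chi'(r^2)-\chi'(v)$ has the sign of $v-r^2$, and its modulus is at least $2c_2\min(|v-r^2|,1)$ for some $c_2=c_2(\bar r)>0$. Integrating, we get for all $v\ge0$
\[
\chi(v)\le\chi(r^2)+\chi'(r^2)(v-r^2)-c_2\min\big((v-r^2)^2,|v-r^2|\big).
\]
Apply this with $v=(y\cdot\eta)^2$, and put $U=v-r^2$. Then $\E U=0$ and $\E U^2=2(r^4-\sum_\mu y_\mu^4)\le2\bar r^4$. Hence
\[
\E\varphi(y\cdot\eta)\le\varphi(r)-c_2\,\E\min(U^2,|U|).
\]
Bonami's inequality states that a polynomial of degree $d$ in independent uniform signs satisfies $\E U^4\le9^d(\E U^2)^2$; see \cite[Chapter 9]{OD}. Here $d=2$, so $\E U^4\le162\,\bar r^4\,\E U^2$. By the Cauchy--Schwarz inequality,
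\[
(\E U^2)^2\le\E\min(U^2,|U|)\cdot\E\big[U^2\max(1,|U|)\big]\le\E\min(U^2,|U|)\cdot(1+162\,\bar r^4)\,\E U^2 .
\]
Thus $\E\min(U^2,|U|)\ge\E U^2/(1+162\,\bar r^4)$, which proves the lemma.
\end{proof}

\end{document}
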